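\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bdm}{\mathbf m}
\newcommand{\bq}{\mathbf q}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bla}{\boldsymbol\lambda}

\begin{document}

\title{Q-CSMA: A Short Proof of Maximum Throughput under Time-Scale
Separation or with Slowly Growing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ni, Tan and Srikant showed that their discrete-time random access algorithm,
Q-CSMA, has a product-form stationary distribution, and that it is
throughput-optimal under a time-scale separation assumption. Their proof
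computes all transition probabilities and then calls on an external stability
theorem. In this paper, we give a short proof from first principles. The
product form follows from exchanging the state of each updating link with the
outcome of its coin toss. Throughput-optimality under time-scale separation
follows from Jensen's inequality and a telescoping sum. It holds for the whole
original class of weight functions, under averaging and tail conditions on
the arrivals that cover Bernoulli, Poisson and periodic traffic. For concave
weights of order $o(\log q)$ in the queue length $q$ and bounded arrivals, one
more counting argument removes the separation assumption. It replaces the
mixing-time and adiabatic estimates of earlier proofs, and no link needs to
know the longest queue in the network.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Links in a wireless network interfere with one another, so a scheduling
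algorithm must choose a conflict-free set of links in every time slot. The
algorithm is called \emph{throughput-optimal} if it keeps the queues stable
throughout the capacity region. Maximum Weight Scheduling has this property
\cite{taseph92}, and so do rules that come close to the maximum weight with
high probability \cite{erysriper05}. Finding a schedule of maximum weight,
however, is a hard global optimization problem.

CSMA (Carrier Sense Multiple Access) algorithms replace this optimization by
local random decisions. Their idealized continuous-time model has a
product-form stationary distribution \cite{boo87}. In \cite{jiawal08} this was
used to obtain maximum throughput under \emph{time-scale separation}, i.e.,
assuming that the schedule is always in equilibrium for the current
parameters. Ni, Tan and Srikant \cite{nts} introduced Q-CSMA, in which time is
slotted and many links update at once. Their main result
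\cite[Proposition~3]{nts} is that Q-CSMA has the product form and, under
time-scale separation, is throughput-optimal.

The proof in \cite{nts} first checks feasibility, then derives the transition
probabilities by sorting the links into five cases, and then verifies detailed
balance. Stability comes from a concentration estimate and the stability
theorem of \cite{erysriper05}. Shorter arguments are known for parts of this.
Reversibility can be obtained by identifying the update with resampling from
conditional Gibbs distributions, as in \cite[Proposition~3.1]{fsy}. The
concentration estimate can be replaced by the Gibbs variational principle
\cite{rss,shashi}.

Proofs that do not assume time-scale separation are much longer. For
queue-based weights they were given in \cite{rss,shashi} and, including the
parallel updates of Q-CSMA, in \cite{ghasri}. They bound the conductance of
the chain of schedules, pass to the spectral gap by Cheeger's inequality, and
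prove an adiabatic theorem showing that the chain tracks its moving
equilibrium. They also change the algorithm: every weight is raised to a floor
that depends on the longest queue in the network. It was suggested in
\cite{ghasri,gbw} that the floor may be unnecessary. A different algorithm, in
which links learn the weights of their neighbors, was analyzed in \cite{sst}.

Our goal is to prove the result of \cite{nts} with as little machinery as
possible. There are two main simplifications.
\begin{itemize}
\item We view an update as an \emph{exchange} of link states with coin tosses.
The exchange is its own inverse, and this gives feasibility and reversibility
together. No transition probability or conditional distribution is evaluated.
\item We ask only for an \emph{upper bound on the fraction of time} spent in
each schedule, rather than closeness to equilibrium. Jensen's inequality turns
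such a bound into a bound on the lost weight, and a telescoping sum gives
stability.
\end{itemize}
Under time-scale separation, and the arrival conditions of
Section~\ref{sec:model}, this proves the theorem for all weight functions
allowed in \cite{nts}. For concave $o(\log q)$ weights and bounded arrivals,
the upper bound needs no separation assumption. It follows from the fact that
a path enters a set at most once more than it leaves it. To our knowledge,
this last case has not been proved before without the floor on the weights.

Several ingredients are borrowed. Proving reversibility with an involution is
a standard device in Markov chain Monte Carlo \cite{tie98}. The case $C=1$ of
Lemma~\ref{lemma:weight} is the variational bound used in \cite{rss,shashi}.
Lemma~\ref{lemma:drift} is a form of the Lyapunov argument of
\cite{taseph92,erysriper05,shashi}. The closest precedents of the counting
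argument, Lemma~\ref{lemma:cut}, are the entrywise perturbation bound of
\cite{oci93} and Lemma~1 of \cite{shashicol}, which applies the Markov chain
tree theorem to CSMA. Both compare the stationary distributions of two fixed
chains, whereas we treat a finite stretch of a process that need not be
Markov. All the lemmas we use are proved below.

The paper is arranged as follows. Section~\ref{sec:model} fixes the model.
Section~\ref{sec:basic} treats the basic scheduling algorithm, and
Section~\ref{sec:distributed} deduces the main theorem for Q-CSMA.
Section~\ref{sec:hybrid} covers the hybrid algorithm of \cite{nts}, and
Section~\ref{sec:conclusion} concludes. A reader who wants only the results of
\cite{nts} can skip Section~\ref{sec:noseparation}.

\section{Network Model}\label{sec:model}

Let $E$ be a set of $n$ links. Link $i$ has a \emph{conflict set}
$\mathcal C(i)\subseteq E\setminus\{i\}$, and conflicts are symmetric. We
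identify subsets of $E$ with vectors in $\{0,1\}^E$. A subset is a
\emph{feasible schedule} if it contains no conflicting pair. Let $\M$ be the
set of feasible schedules and $N=|\M|$. The \emph{capacity region} $\Lambda$
consists of the vectors $\bla\ge\mathbf 0$ that lie strictly below some point
of the convex hull $Co(\M)$ in every coordinate.

In slot $t$ the network uses a schedule $\bx(t)\in\M$, and $a_i(t)$ packets
arrive at link $i$. The queue lengths obey
\[
q_i(t+1)=\big(q_i(t)-x_i(t)\big)^+ + a_i(t).
\]
A scheduled link counts as active even if its queue is empty.

Link $i$ has \emph{weight} $w_i(t)=f_i(q_i(t))$, and $h(t)=\max_i w_i(t)$ is
the largest weight. Throughout, each $f_i:[0,\infty)\to[0,\infty)$ is
\emph{admissible}: it is nondecreasing and unbounded, and
\begin{equation}\label{eq:admissible}
f_i(q+1)/f_i(q)\to 1\quad\text{as }q\to\infty.
\end{equation}
All weight functions allowed in \cite[Section~III-A]{nts} are admissible.

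The arrival model is left open in \cite{nts}, so we specify one. Let $\Ex_t$
denote expectation given the history up to the start of slot $t$, and put
\[
g(k)=\max_{i\in E}\ \sup_{q\ge0}\ \frac{1+f_i(q+k)}{1+f_i(q)}.
\]
We assume the following, uniformly in $t$ and in the history.
\begin{itemize}
\item[(A1)] For each $\eta>0$ there is a $T_0$ such that, for all $T\ge T_0$
and all $i$,
\[
\Ex_t\big[a_i(t)+\dots+a_i(t+T-1)\big]\le(\lambda_i+\eta)T.
\]
\item[(A2)] Fix any $T$, and let $S$ be $T$ plus the total number of arrivals
in slots $t,\dots,t+T-1$. Then
\[
\Ex_t\big[S\,g(S)\,1_{\{S>k\}}\big]\to0\quad\text{as }k\to\infty.
\]
\end{itemize}
Condition (A1) holds for arrivals of mean rate $\bla$ that are i.i.d.\ over
time, or are modulated by a finite irreducible Markov chain, periodic or not.
By (\ref{eq:admissible}), $g$ grows more slowly than every exponential. For
such arrivals, a finite exponential moment therefore gives (A2) for all
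admissible weights. For concave weights $g(k)=O(k)$, and finite variance is
enough. Bounded arrivals always satisfy (A2). In particular, the Bernoulli,
Poisson and periodic traffic used in \cite{nts} is covered.

As in \cite{erysriper05}, we call the network \emph{stable} if, from every
initial state,
\begin{equation}\label{eq:stable}
\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\Ex\,h(t)<\infty.
\end{equation}
An algorithm is \emph{throughput-optimal} if this holds for all
$\bla\in\Lambda$.

\begin{remark}
Property (\ref{eq:stable}) implies positive recurrence, the notion of
stability in \cite{nts}. Suppose the arrivals are i.i.d., or are driven by a
positive recurrent Markov chain. The driving state, $\bq(t)$ and $\bx(t-1)$
then form a countable Markov chain. Only finitely many queue vectors have $h$
below a given level. So by (\ref{eq:stable}) and Markov's inequality, the
expected fraction of time spent in some finite set stays bounded away from
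zero. This cannot happen within a transient or null recurrent class. Hence
every closed communicating class is positive recurrent, and so is the chain
if it is irreducible.
\end{remark}

\begin{remark}
Some tail condition is needed for (\ref{eq:stable}). A batch of $A$ packets
adds at least $A^2/2$ to $\sum_t q_i(t)$. So for $f_i(q)=q$ and i.i.d.\
arrivals of infinite variance, no algorithm satisfies (\ref{eq:stable}).
\end{remark}

\section{The Basic Scheduling Algorithm}\label{sec:basic}

The algorithm of \cite{nts} has two sets of parameters: a probability
distribution $\alpha$ with support $\M_0\subseteq\M$, and \emph{activation
probabilities} $p_i\in(0,1)$. Write $\bar p_i=1-p_i$. It is convenient to let
every link toss a coin in every slot, whether or not the coin is used.

\medskip
\noindent\hrulefill\\
\textbf{Basic Scheduling Algorithm (Slot $t$)}

\noindent\hrulefill
\begin{itemize}
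\item[1.] Draw a \emph{decision schedule} $\bdm$ from $\alpha$ and,
independently, a vector of coins $\bxi\in\{0,1\}^E$ from
\[
\nu(\bxi)=\prod_{i\in E}p_i^{\xi_i}\,\bar p_i^{\,1-\xi_i}.
\]
\item[2.] Call link $i$ \emph{free} if $i\in\bdm$ and $x_j(t-1)=0$ for all
$j\in\mathcal C(i)$.
\item[3.] Set $x_i(t)=\xi_i$ if $i$ is free, and $x_i(t)=x_i(t-1)$ otherwise.
\end{itemize}
\noindent\hrulefill
\medskip

In \cite{nts}, a link of $\bdm$ that is not free is set to $0$. This is the
same rule: such a link has an active neighbor in the feasible schedule
$\bx(t-1)$, so it is already inactive.

Now let each free link hand its old state to its coin. That is, for a previous
schedule $\bx$, define $\Phi_{\bdm}(\bx,\bxi)=(\bx',\bxi')$ by exchanging
$x_i$ and $\xi_i$ at every free link. Then $\bx'$ is the next schedule.

\begin{lemma}\label{lemma:exchange}
\emph{For each $\bdm\in\M$, the map $\Phi_{\bdm}$ sends $\M\times\{0,1\}^E$ to
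itself, is its own inverse, and preserves $\nu(\bx)\nu(\bxi)$.}
\end{lemma}

\begin{IEEEproof}
Since $\bdm$ is feasible, whether a link is free depends only on states
outside $\bdm$, and these do not change. So $\bx$ and $\bx'$ have the same
free links, and a second exchange undoes the first. A link that has changed is
still free, so it has no active neighbor in $\bx'$. Hence $\bx'$ is feasible.
Finally, $\nu(\bx)\nu(\bxi)$ depends only on $\bx+\bxi$.
\end{IEEEproof}

\begin{proposition}\label{prop:productform}
\emph{For fixed $p_i$, the Markov chain $\bx(t)$ on $\M$ is reversible with
respect to}
\begin{equation}\label{eq:productform}
\pi(\bx)=\frac{\nu(\bx)}{\nu(\M)}=\frac1Z\prod_{i\in\bx}\frac{p_i}{\bar p_i},
\end{equation}
\emph{where $Z$ is the normalizing constant. It is irreducible and aperiodic
if and only if}
\begin{equation}\label{eq:cover}
\textstyle\bigcup_{\bdm\in\M_0}\bdm=E.
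\end{equation}
\end{proposition}

\begin{IEEEproof}
Draw $\bx$ from $\pi$. By Lemma~\ref{lemma:exchange}, given $\bdm$, the pairs
$(\bx,\bxi)$ and $(\bx',\bxi')$ have the same law, and $\Phi_{\bdm}$ sends each
to the other. So $(\bx,\bx')$ and $(\bx',\bx)$ have the same law, which is
reversibility.

If all coins are $0$, the chain moves from $\bx$ to $\bx\setminus\bdm$. Under
(\ref{eq:cover}), every state therefore leads to $\mathbf 0$, which has a
self-loop, and reversibility supplies the paths back. If (\ref{eq:cover})
fails, some link $i$ never changes its state, so $\mathbf 0$ does not lead to
$\{i\}$.
\end{IEEEproof}

\subsection{Throughput-Optimality under Time-Scale Separation}
\label{sec:separation}

From now on, the activation probabilities in slot $t$ are
\begin{equation}\label{eq:p}
p_i=\frac{e^{w_i(t)}}{1+e^{w_i(t)}}.
\end{equation}
For a weight vector $\bw$, the distribution (\ref{eq:productform}) becomes
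$\pi_{\bw}(\bx)=e^{\bw\cdot\bx}/Z$. The \emph{time-scale separation}
assumption of \cite{jiawal08,nts} is that, given the history, $\bx(t)$ has law
$\pi_{\bw(t)}$. Write $w^*=\max_{\bx\in\M}\bw\cdot\bx$.

\begin{lemma}\label{lemma:weight}
\emph{If a probability distribution $\mu$ on $\M$ satisfies
$\mu\le C\pi_{\bw}$, then}
\[
\sum_{\bx}\mu(\bx)\,(w^*-\bw\cdot\bx)\le\log(CN).
\]
\end{lemma}

\begin{IEEEproof}
Since $Z\ge e^{w^*}$, we have $\mu(\bx)e^{w^*-\bw\cdot\bx}\le C$. Sum over
$\bx$ and apply Jensen's inequality.
\end{IEEEproof}

Next we show that a small loss of weight implies stability. Fix
$\bla\in\Lambda$. Choose $\epsilon\in(0,1)$ such that
$\bla+2\epsilon\mathbf 1$ lies below a point of $Co(\M)$, and take $T_0$ from
(A1) with $\eta=\epsilon$.

Consider any interval of $T\ge T_0$ slots. Renumber them $0,\dots,T-1$,
condition on the history at the start, and write $\bw=\bw(0)$ and $h=h(0)$.
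With $S$ as in (A2), no queue moves by more than $S$ during the interval.
Define the \emph{change of the weights} and the \emph{average loss} by
\[
D=\max_{i,\;0\le t\le T}|w_i(t)-w_i|,\qquad
\ell=\frac1T\sum_{t<T}\Ex\big[w^*-\bw\cdot\bx(t)\big].
\]
We say that a quantity is $o(h)$ if, for every $\eta>0$, it is at most
$\eta h$ plus a constant that depends neither on the position of the interval
nor on the history.

\begin{lemma}\label{lemma:drift}
\emph{Let $T=T(h)\ge T_0$ be a nondecreasing integer function of $h$. If
$\ell=o(h)$ and $\Ex[DS]/T=o(h)$ for intervals of this length, then the
network is stable.}
\end{lemma}

\begin{IEEEproof}
Let $V(t)=\sum_i\int_0^{q_i(t)}f_i(u)\,du$ and $c=\sum_if_i(0)$. Then
\begin{align*}
V(T)-V(0)&\le\bw(T)\cdot\big(\bq(T)-\bq(0)\big)\\
&\le\bw\cdot\big(\bq(T)-\bq(0)\big)+nDS\\
&\le\sum_{t<T}\bw\cdot\big(\ba(t)-\bx(t)\big)+cT+2nDS.
\end{align*}
The first line holds because $f_i$ is nondecreasing. The third holds because
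a scheduled link goes unused only when its queue is empty, and then
$w_i\le f_i(0)+D$.

By (A1) and the choice of $\epsilon$,
\[
\Ex\sum_{t<T}\bw\cdot\ba(t)\le T\,\bw\cdot(\bla+\epsilon\mathbf 1)
\le T(w^*-\epsilon h).
\]
Also $\sum_{t<T}h(t)\le Th+DS$. Together these give
\begin{align*}
&\Ex\Big[V(T)-V(0)+\frac\epsilon2\sum_{t<T}h(t)\Big]\\
&\qquad\le T\Big(-\frac{\epsilon h}2+\ell+c+(2n+1)\frac{\Ex[DS]}T\Big).
\end{align*}
By hypothesis the right side is negative for large $h$ and bounded for bounded
$h$. So it is at most a constant $B$.

Now cut time into consecutive intervals, the length of each being determined
by the value of $h$ at its start. Add the inequality over the first $\tau$
intervals. They cover the first $\tau$ slots and $V\ge0$, so
$\frac\epsilon2\sum_{t<\tau}\Ex\,h(t)\le V(0)+B\tau$.
\end{IEEEproof}

\begin{proposition}\label{prop:separation}
\emph{Assume (A1), (A2) and time-scale separation. Then the basic algorithm
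with (\ref{eq:cover}) and (\ref{eq:p}) is throughput-optimal for all
admissible weight functions.}
\end{proposition}

\begin{IEEEproof}
We apply Lemma~\ref{lemma:drift} with $T=T_0$. Fix $k$. On $\{S\le k\}$,
condition (\ref{eq:admissible}) gives
\[
D\le\max_i\big[f_i(q_i(0)+k)-f_i\big((q_i(0)-k)^+\big)\big]=o(h).
\]
On $\{S>k\}$ we use $D\le(1+h)g(S)$. By (A2), this event contributes at most
$\eta(1+h)$ to $\Ex[DS]$ once $k$ is large. Hence $\Ex[DS]=o(h)$.

Lemma~\ref{lemma:weight} with $C=1$ shows that, for $b=\log N$,
\begin{equation}\label{eq:gap}
\Ex_t\big[\bw(t)\cdot\bx(t)\big]\ge\max_{\by\in\M}\bw(t)\cdot\by-b.
\end{equation}
Choose $\by\in\M$ with $\bw\cdot\by=w^*$. Replacing $\bw(t)$ by $\bw$ changes
$\bw(t)\cdot(\by-\bx(t))$ by at most $nD$. So $\ell\le b+n\Ex D=o(h)$.
\end{IEEEproof}

\subsection{Throughput-Optimality without Time-Scale Separation}
\label{sec:noseparation}

We now let the schedules and queues evolve together as the algorithm
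prescribes. Lemmas~\ref{lemma:weight} and~\ref{lemma:drift} leave a great deal
of room: the time spent in a schedule may exceed its equilibrium share by any
factor $C=e^{o(h)}$. A bound this crude can be obtained by counting.

\begin{lemma}\label{lemma:cut}
\emph{Let $P$ be an irreducible transition matrix on $\M$, reversible with
respect to $\pi$. Let $T$ satisfy $T\pi(\bx)P(\bx,\by)\ge1$ whenever
$P(\bx,\by)>0$. Let $K\ge1$, and let $\bx(0),\dots,\bx(T)$ be any random
sequence in $\M$ such that}
\[
\frac{P(\bx,\by)}K\le\Pr\{\bx(t+1)=\by\mid\bx(t)=\bx\}\le KP(\bx,\by)
\]
\emph{whenever the conditional probability is defined. Then}
\[
\mu(\bx):=\frac1T\sum_{t<T}\Pr\{\bx(t)=\bx\}\le NK^{2N}\pi(\bx).
\]
\end{lemma}

\begin{IEEEproof}
Order the states so that their ratios $\mu/\pi$ are $r_1\le\dots\le r_N$. Both
$\mu$ and $\pi$ have total mass one, so $r_1\le1$. For $k<N$, let $A$ consist
of the first $k$ states. By reversibility,
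\[
F:=T\!\!\sum_{\bx\in A,\,\by\notin A}\!\!\pi(\bx)P(\bx,\by)
=T\!\!\sum_{\bx\notin A,\,\by\in A}\!\!\pi(\bx)P(\bx,\by).
\]
Irreducibility and the choice of $T$ give $F\ge1$.

The expected number of steps into $A$ is at least $r_{k+1}F/K$. The expected
number of steps out of $A$ is at most $Kr_kF$. Every path enters $A$ at most
once more than it leaves, so
\[
r_{k+1}F/K\le Kr_kF+1.
\]
Thus $r_{k+1}\le K^2r_k+K$, and $r_k\le kK^{2k}$ by induction.
\end{IEEEproof}

\begin{proposition}\label{prop:noseparation}
\emph{Let each admissible $f_i$ be concave, with $f_i(q)/\log q\to0$. Let the
arrivals per slot be bounded and satisfy (A1). Then the basic algorithm with
(\ref{eq:cover}) and (\ref{eq:p}) is throughput-optimal, with no time-scale
separation assumption.}
\end{proposition}

\begin{IEEEproof}
Let $\alpha_{\min}=\min_{\bdm\in\M_0}\alpha(\bdm)$. We apply
Lemma~\ref{lemma:drift} with
\[
T=T_0+\big\lceil(1+e^h)^{2n}/\alpha_{\min}\big\rceil.
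\]
Since arrivals are bounded, $S\le\kappa T$ for a constant $\kappa$. Concavity
gives $|f_i(q)-f_i(q')|\le f_i(|q-q'|)$, so
\[
D\le d:=\max_if_i(\kappa T).
\]
Now $\log(\kappa T)\le2nh+O(1)$ and $f_i(q)/\log q\to0$. Hence $d=o(h)$, and
$\Ex[DS]/T\le\kappa d=o(h)$.

To bound $\ell$, let $\nu_{\bw}$ and $P_{\bw}$ be the coin distribution and
the transition matrix for fixed weights $\bw$. The entry $P_{\bw}(\bx,\by)$ is
the sum of $\alpha(\bdm)\nu_{\bw}(\bxi)$ over the pairs $(\bdm,\bxi)$ that
lead from $\bx$ to $\by$. This set of pairs does not depend on $\bw$. We check
the two hypotheses of Lemma~\ref{lemma:cut} for $P=P_{\bw}$, which is
irreducible and reversible by Proposition~\ref{prop:productform}.
\begin{itemize}
\item We have $\nu_{\bw}\ge(1+e^h)^{-n}$, and $\pi_{\bw}\ge\nu_{\bw}$ on $\M$.
So every nonzero $\pi_{\bw}(\bx)P_{\bw}(\bx,\by)$ is at least $1/T$.
\item We have
$|\partial\log\nu_{\bw}(\bxi)/\partial w_i|=|\xi_i-p_i|\le1$. So for
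$t\le T$, each entry of $P_{\bw(t)}$ is within a factor $K=e^{nd}$ of the
corresponding entry of $P_{\bw}$. The probability
$\Pr\{\bx(t+1)=\by\mid\bx(t)=\bx\}$ is an average of values of
$P_{\bw(t+1)}(\bx,\by)$, so it obeys the same bounds for $t<T$.
\end{itemize}
Lemmas~\ref{lemma:cut} and~\ref{lemma:weight} now give
\[
\ell\le\log\big(N^2K^{2N}\big)=2\log N+2nNd=o(h).
\]
Both hypotheses of Lemma~\ref{lemma:drift} hold.
\end{IEEEproof}

\begin{remark}
The weight of a link with a short queue can change by a constant in one slot,
so the equilibrium $\pi_{\bw(t)}$ need not move slowly. The floor on the
weights in \cite{rss,shashi,ghasri} prevents this. Here it does no harm,
because the total change over an interval is $o(h)$. Some restriction on the
growth of $f_i$ is to be expected: more aggressive rules can be unstable in a
related continuous-time model \cite{gbw}.
\end{remark}

\section{Distributed Implementation: Q-CSMA}\label{sec:distributed}

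Q-CSMA \cite{nts} is the basic algorithm with the decision schedule produced
by contention in $W$ control mini-slots.

\medskip
\noindent\hrulefill\\
\textbf{Control Phase of Q-CSMA (Link $i$)}

\noindent\hrulefill
\begin{itemize}
\item[1.] Draw a backoff $\beta_i$ uniformly from $\{0,\dots,W-1\}$,
independently of everything else.
\item[2.] In mini-slot $\beta_i$, send an INTENT message to $\mathcal C(i)$,
unless one has been heard from $\mathcal C(i)$ earlier.
\item[3.] Join $\bdm$ if the message was sent and no link of $\mathcal C(i)$
sent one in the same mini-slot.
\end{itemize}
\noindent\hrulefill
\medskip

\begin{theorem}\label{theorem:main}
\emph{Consider Q-CSMA with $W\ge2$.}
\begin{itemize}
\item[(a)] \emph{For fixed $p_i\in(0,1)$, the schedules form an irreducible,
aperiodic and reversible Markov chain on $\M$ with stationary distribution
(\ref{eq:productform}).}
\item[(b)] \emph{Let the $p_i$ be given by (\ref{eq:p}) with any admissible
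weight functions. Under (A1), (A2) and time-scale separation, Q-CSMA is
throughput-optimal.}
\item[(c)] \emph{If, in addition, the $f_i$ are concave with
$f_i(q)/\log q\to0$ and the arrivals per slot are bounded, then (b) holds
without time-scale separation.}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Two conflicting links cannot both join $\bdm$. With equal backoffs they would
collide, and otherwise the earlier would silence the later. So $\bdm\in\M$.
Link $i$ joins $\bdm$ when $\beta_i=0$ and all other backoffs equal $1$, which
has positive probability. So (\ref{eq:cover}) holds, and
Propositions~\ref{prop:productform}, \ref{prop:separation}
and~\ref{prop:noseparation} give the three parts.
\end{IEEEproof}

\begin{remark}
Parts (a) and (b) are Proposition~3 of \cite{nts}. Part (c) applies, for
example, to $f_i(q)=\log\log(q+e)$ and to $f_i(q)=(\log(1+q))^\theta$ with
$0<\theta<1$. Different links may use different functions. As in \cite{nts},
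rates are counted per slot, so the duration of the control phase is not
charged against capacity.
\end{remark}

\section{The Hybrid Q-CSMA Algorithm}\label{sec:hybrid}

The hybrid algorithm of \cite{nts} has a threshold $w_0\ge0$. The links in
$L=\{i:w_i(t)>w_0\}$ run Q-CSMA among themselves with $W_0\ge2$ mini-slots,
ignoring the other links. A greedy procedure then adds links from outside $L$
without creating conflicts. The same proof yields Propositions~4 and~5 of
\cite{nts}.

\begin{proposition}\label{prop:hybrid}
\emph{For fixed weights, the schedule restricted to $L$ is a reversible Markov
chain with the product-form distribution on the feasible subsets of $L$.
Suppose that, given the history, it has this distribution in every slot, with
the $p_i$ as in (\ref{eq:p}). Then, under (A1) and (A2), the hybrid algorithm
is throughput-optimal for all admissible weight functions.}
\end{proposition}

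\begin{IEEEproof}
The first claim is Theorem~\ref{theorem:main}(a) for the network $L$. Deleting
the links outside $L$ from a schedule loses weight at most $nw_0$, and the
greedy additions have nonnegative weight. So Lemma~\ref{lemma:weight}, applied
to $L$, gives (\ref{eq:gap}) with $b=\log N+nw_0$. The proof of
Proposition~\ref{prop:separation} used no other property of the algorithm.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The product form of Q-CSMA comes from an exchange that is its own inverse.
Under time-scale separation and (A1)--(A2), throughput-optimality then needs
only Jensen's inequality and a telescoping sum. For concave $o(\log q)$
weights and bounded arrivals, counting entries and exits removes the
separation assumption, with each link using only its own queue length.

The constants obtained are large and give no useful delay bound. Without
time-scale separation, we have not treated the hybrid algorithm or the
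logarithmic weights used in the simulations of \cite{nts}.

\end{document}
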